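# A non-Euclidean HPE-type algorithm and tight residual complexity bounds for composite bilinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies composite convex-concave saddle-point problems with a bilinear coupling, assuming that a saddle-point exists and that the squared norms in use are differentiable and strongly convex. We give a hybrid proximal extragradient (HPE) type method that computes an exact optimality inclusion, with separate tolerances for the primal and dual residuals. It uses Lipschitz and strong convexity constants, but no distances or radii. When one domain is bounded, the cost due to the coupling can be made logarithmic in the tolerance of that variable and in the initial distance of the other, without any error bound. For Euclidean norms, our bound improves that of He and Monteiro and is optimal in all eight problem parameters, up to an absolute constant. Optimality refers to deterministic first-order methods in high dimension, with tolerances that are small relative to the coupling norm times the radii. For $\ell_p$ norms with $1<p\le2$, the bound is optimal in the same sense up to a factor depending on the exponents. A variant covers entropy regularization on the simplex.

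**Keywords:** saddle-point problem, hybrid proximal extragradient, accelerated method, Bregman distance, complexity, lower bounds.

**AMS subject classifications:** 90C60, 90C25, 90C47, 47H05, 65K10.

## 1 Introduction

The optimality conditions of convex programs and of zero-sum games take the form $0\in T(z)$ for a monotone operator $T$. The proximal point method [20] replaces this inclusion by a sequence of regularized ones, and the HPE framework [21] allows each of them to be solved up to a relative error. Its complexity analysis [16] measures progress by a residual, which is computable and remains meaningful on unbounded sets.

We consider the problem

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y):=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y). \tag{1}$$

Here $A$ is linear, $f$ is convex with $L_f$-Lipschitz gradient, and $g_1,g_2$ are closed convex functions with domains $X,Y$ and computable resolvents. For $z=(x,y)\in X\times Y$ and $\varepsilon\ge0$, let $T_\varepsilon(z)$ be the set of all $r=(r^x,r^y)$ such that

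$$\Psi(x',y)-\Psi(x,y')\ge\langle r,z'-z\rangle-\varepsilon\qquad\forall z'=(x',y')\in X\times Y. \tag{2}$$

For Euclidean norms, He and Monteiro [12, Theorem 5.3] find $r\in T_\varepsilon(z)$ with $\|r\|\le\rho$ in

$$\mathcal O\left(\left\lceil\sqrt{\lambda L_f+\lambda^2\|A\|^2}\right\rceil\max\left\{1,\frac{d_0}{\lambda\rho},\frac{d_0^2}{\lambda\varepsilon}\right\}\right) \tag{3}$$

inner iterations, where $\lambda$ is the stepsize and $d_0$ is the initial distance to the solution set.

This paper treats the stronger requirement

$$r\in T_0(z),\qquad\|r^x\|_*\le\rho_x,\qquad\|r^y\|_*\le\rho_y. \tag{4}$$

It allows any pair of norms whose halved squares are differentiable and strongly convex, with moduli $1/\kappa_X$ and $1/\kappa_Y$. Let $(x_0,y_0)$ be the initial point and $(x^*,y^*)$ any saddle-point. Define $d_x:=\|x^*-x_0\|$, $d_y:=\|y^*-y_0\|$ and

$$L:=\kappa_XL_f,\qquad M:=\sqrt{\kappa_X\kappa_Y}\,\|A\|,\qquad\varphi(t,D):=D\log(1+t/D),\qquad\varphi(t,\infty):=t.$$

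Let $D_X,D_Y\in(0,\infty]$ be any numbers such that

$$D_X\ge\max\Big\{\sup_{x\in X}\|x-x_0\|,\frac{\rho_y}M\Big\},\qquad D_Y\ge\max\Big\{\sup_{y\in Y}\|y-y_0\|,\frac{\rho_x}M\Big\}. \tag{5}$$

Our method does not use $d_x,d_y,D_X,D_Y$, and it achieves (4) in $\mathcal O(\mathcal N)$ inner iterations, where

$$\mathcal N:=1+\sqrt{\frac{Ld_x}{\rho_x}}+M\varphi\Big(\frac{d_x}{\rho_y},\frac{D_Y}{\rho_x}\Big)+\min\left\{\frac{Md_y}{\rho_x},\ \sqrt{\frac{LD_X}{\rho_x}}+M\varphi\Big(\frac{d_y}{\rho_x},\frac{D_X}{\rho_y}\Big)\right\}. \tag{6}$$

When $D_X=\infty$, the minimum is understood to be its first argument.

Since $\varphi(t,D)\le t$, in the Euclidean case with $\rho_x=\rho_y=\rho/\sqrt2$ we have $\mathcal N=\mathcal O(1+\sqrt{L_fd_0/\rho}+\|A\|d_0/\rho)$. Up to a constant, this is at most (3) for every $\lambda$ and $\varepsilon$. The gain can be much larger. If $Y$ is bounded, then

$$\mathcal N=\mathcal O\left(1+\sqrt{\frac{Ld_x}{\rho_x}}+\frac{MD_Y}{\rho_x}\log\Big(2+\frac{d_x\rho_x}{D_Y\rho_y}\Big)\right), \tag{7}$$

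so the coupling term is only logarithmic in $d_x$ and $1/\rho_y$. If $X$ is bounded, the coupling term can likewise be made logarithmic in $d_y$ and $1/\rho_x$, at the price of $\sqrt{LD_X/\rho_x}$.

We also prove that (6) is the exact order of the deterministic, dimension-independent complexity in the Euclidean case, provided that $MD_Y\ge96\rho_x$ and $MD_X\ge96\rho_y$. In particular, both the logarithms and the minimum are unavoidable. The conclusion extends to $\ell_p$ norms with $1<p\le2$, with constants depending on the exponents.

The paper is organized as follows. Section 2 collects notation and an accelerated method. Section 3 introduces a two-phase HPE framework, and Section 4 solves its subproblems. Section 5 proves (6) and gives a variant for general distance-generating functions such as the entropy. Section 6 proves the lower bounds.

### 1.1 Previous most related works

The closest work is [12]. A bound of the same type for unbounded sets appears in [7], and Kolossoski and Monteiro [13] developed a non-Euclidean version of [12] based on the Bregman error condition of [22]. We use that condition, and Section 4 adapts the inner schemes of [12, 13].

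For Lipschitz monotone operators, regularized HPE methods [2], Halpern iterations [8] and anchoring [25] give residual bounds of order $(L_f+\|A\|)d_0/\rho$, in the last case without logarithmic factors. For convex minimization, recursive regularization was introduced in [1] and made optimal in [14]. It was applied to stochastic min-max problems in [6], and small gradients in general norms are studied in [9]. Our second phase is a version of recursive regularization.

When $L_f=0$ and both domains are bounded, regularizing both variables as in [15] leads to the bound $\|A\|\sqrt{D_XD_Y/(\rho_x\rho_y)}$, up to logarithms. Bound (6) replaces this geometric mean of $D_X/\rho_y$ and $D_Y/\rho_x$ by their minimum, times a logarithm. For linear constraints, recent augmented Lagrangian methods have near-optimal [5] or optimal [23] nonergodic guarantees. The bounds in [5] are polynomial in the distance to the dual solution set.

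Linear convergence through restarts or geometrically decreasing smoothing is known under error bounds [3, 10]. Lemma 3.1 below takes the place of such an assumption. It extends the classical monotonicity of the residual along proximal point iterations [11]. Finally, our lower bounds are built on the hidden-chain technique of [17, 19].

## 2 Preliminaries

The first subsection states the assumptions and some elementary relations. The second recalls an accelerated method in the form needed later.

### 2.1 Notation and basic definitions

Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional inner product spaces, each equipped with a norm that need not come from the inner product. Dual norms are denoted by $\|\cdot\|_*$. The symbol $\|A\|$ stands for a known positive upper bound on $\max\{\langle Ax,y\rangle:\|x\|,\|y\|\le1\}$. In either space, $h(u):=\|u\|^2/2$. We assume:

**A.1)** $g_1$ and $g_2$ are proper closed convex functions with domains $X$ and $Y$;

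**A.2)** $f$ is convex and differentiable on a closed convex set $\Omega\supseteq X$, on which $\|\nabla f(x)-\nabla f(x')\|_*\le L_f\|x-x'\|$;

**A.3)** $h$ is differentiable, $(1/\kappa_X)$-strongly convex on $\mathcal X$ and $(1/\kappa_Y)$-strongly convex on $\mathcal Y$;

**A.4)** there is a saddle-point $z^*=(x^*,y^*)$, that is, $0\in T_0(z^*)$.

Necessarily $\kappa_X,\kappa_Y\ge1$. Condition A.3 holds with $\kappa=1/(p-1)$ for the $\ell_p$ and Schatten $p$-norms when $1<p\le2$ [4].

A *resolvent evaluation* is the minimization of $g_i+\langle a,\cdot\rangle+h(\cdot-c)/\alpha$ for given $a$, $c$ and $\alpha>0$. An *inner iteration* consists of $\mathcal O(1)$ evaluations of $\nabla f$, $A$, $A^*$ and resolvents. Resolvents include that of the indicator of $\Omega$, which in the Euclidean case is the projection used in [12].

With $F(z):=(\nabla f(x)+A^*y,-Ax)$ and $g(z):=g_1(x)+g_2(y)$, we have $T_0=F+\partial g$. Adding two instances of (2) gives

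$$\langle r-r',z-z'\rangle\ge-\varepsilon-\varepsilon'\qquad\forall r\in T_\varepsilon(z),\ r'\in T_{\varepsilon'}(z'). \tag{8}$$

For a convex function $W$ that is differentiable at $c$, let $V_W(a;c):=W(a)-W(c)-\langle\nabla W(c),a-c\rangle\ge0$. Then

$$\langle\nabla W(c),a-b\rangle=W(a)-W(b)-V_W(a;c)+V_W(b;c). \tag{9}$$

The function $h$ satisfies $\|\nabla h(u)\|_*=\|u\|$ and $\langle\nabla h(u),u\rangle=2h(u)$. Hence $V_h(u;\hat u)\ge(\|u\|-\|\hat u\|)^2/2$, and

$$V_h(0;\hat u)=h(\hat u)\le2h(u)+2V_h(u;\hat u)\qquad\forall u,\hat u. \tag{10}$$

### 2.2 Accelerated method for composite convex optimization

Let $\psi$ be convex with $L_\psi$-Lipschitz gradient on $\Omega$, where $L_\psi>0$, and let $l_\psi(\cdot;s)$ be its linearization at $s$. Let $\chi$ be closed and convex with domain $X$, and let $V_1:\mathcal X\to[0,\infty)$ be $(1/a_1)$-strongly convex. The following method comes from [18, 24].

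**[Algorithm 1]**

0) Set $\Gamma_0=0$, $\tilde x_0=w_0=\operatorname{argmin}_\Omega V_1$ and $k=1$;

1) let $\gamma_k>0$ solve $a_1L_\psi\gamma_k^2=\Gamma_{k-1}+\gamma_k=:\Gamma_k$, and compute

$$s_k=\frac{\Gamma_{k-1}\tilde x_{k-1}+\gamma_kw_{k-1}}{\Gamma_k},\qquad w_k=\operatorname*{argmin}_x\sum_{i=1}^k\gamma_i[l_\psi(x;s_i)+\chi(x)]+V_1(x),\qquad\tilde x_k=\frac{\Gamma_{k-1}\tilde x_{k-1}+\gamma_kw_k}{\Gamma_k};$$

2) increase $k$ by one and return to step 1.

**end**

**Proposition 2.1.** *For every $k\ge1$, we have $\Gamma_k\ge k^2/(4a_1L_\psi)$ and*

$$(\psi+\chi)(\tilde x_k)\le\sum_{i=1}^k\frac{\gamma_i}{\Gamma_k}l_\psi(x;s_i)+\chi(x)+\frac{V_1(x)}{\Gamma_k}\qquad\forall x\in X.$$

The standard proof is recalled in Appendix A.

## 3 Two-phase HPE framework for the saddle-point problem

This section describes two outer schemes. The first makes both residuals small, and the second removes the parameter $\varepsilon$. Both are built from the following subproblem.

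**(P)** Given a regularizer $W(x,y)=W_1(x)+W_2(y)$, a starting point $z^0$ and a vector $t$, find $z,\hat z\in X\times Y$ such that, for some $\varepsilon\ge0$,

$$r:=t-\nabla W(\hat z)\in T_\varepsilon(z),\qquad V_W(z;\hat z)+\varepsilon\le\tfrac19V_W(z;z^0). \tag{11}$$

### 3.1 Halving the stepsize and the regularization together

Let $\omega$ be a closed convex function on $\mathcal Y$ such that:

**B.1)** $\omega$ is finite and $(1/\kappa_Y)$-strongly convex on $Y$;

**B.2)** $\omega$ is differentiable at $y_0$, with $\omega(y_0)=0$ and $\nabla\omega(y_0)=0$, and also at the minimizer of $g_2+\langle a,\cdot\rangle+\omega/\beta$ for every $a$ and $\beta>0$.

Except in Subsection 5.1, we will take $\omega=h(\cdot-y_0)$.

**[Phase I]** Input: $\lambda,\tau>0$ and an integer $K\ge1$.

0) Set $\hat u_0=0$, $\hat y_0=y_0$ and $k=1$;

1) with $\alpha_k=2^{1-k}\lambda$ and $\beta_k=\tau^2/\alpha_k$, obtain $(z_k,\hat z_k,r_k,\varepsilon_k)$ by solving (P) for

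$$W(x,y)=\frac{h(x-x_{k-1})}{\alpha_k}+\frac{\omega(y)}{\beta_k},\qquad z^0=(x_{k-1}+\alpha_k\hat u_{k-1},\ \hat y_{k-1}),\qquad t=0;$$

2) set $u_k=(x_k-x_{k-1})/\alpha_k$ and $\hat u_k=(\hat x_k-x_{k-1})/\alpha_k$; stop if $k=K$, and otherwise increase $k$ by one and return to step 1.

**end**

Two features of this scheme matter. First, $x$ takes proximal steps from a moving center, whereas $y$ is regularized towards the fixed point $y_0$ with a vanishing weight. Second, the product $\alpha_k\beta_k$ is constant, so the coupling will cost the same in every iteration.

By the homogeneity of $h$, we have $r_k=-(\nabla h(\hat u_k),\,\alpha_k\tau^{-2}\nabla\omega(\hat y_k))$. The inequality in (11) becomes $9E_k\le Q_k$, where

$$E_k:=V_h(u_k;\hat u_k)+\frac{V_\omega(y_k;\hat y_k)}{\tau^2}+\frac{\varepsilon_k}{\alpha_k},\qquad Q_k:=V_h(u_k;\hat u_{k-1})+\frac{V_\omega(y_k;\hat y_{k-1})}{\tau^2}.$$

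In particular, $Q_1=h(u_1)+\omega(y_1)/\tau^2$.

The next result is the key to the analysis. Because of the minus sign in the potential, the total growth of the primal residual is controlled by the range of $\omega$, however many iterations are performed.

**Lemma 3.1.** *The sequence $\Phi_k:=h(\hat u_k)+2E_k-\omega(y_k)/\tau^2$, $k\ge1$, is nonincreasing.*

*Proof.* Let $k\ge2$. Apply (8) to $r_k$ and $r_{k-1}$, divide by $\alpha_k$, and use $\alpha_{k-1}=2\alpha_k$. This gives

$$\langle\nabla h(\hat u_k)-\nabla h(\hat u_{k-1}),u_k\rangle+\frac{\langle\nabla\omega(\hat y_k)-2\nabla\omega(\hat y_{k-1}),y_k-y_{k-1}\rangle}{\tau^2}\le\frac{\varepsilon_k}{\alpha_k}+\frac{2\varepsilon_{k-1}}{\alpha_{k-1}}.$$

By (9) with $b=0$ and (10), the first inner product equals

$$h(\hat u_k)-h(\hat u_{k-1})-V_h(u_k;\hat u_k)+V_h(u_k;\hat u_{k-1}).$$

By (9), the second one equals

$$\omega(y_{k-1})-\omega(y_k)-V_\omega(y_k;\hat y_k)+V_\omega(y_{k-1};\hat y_k)+2V_\omega(y_k;\hat y_{k-1})-2V_\omega(y_{k-1};\hat y_{k-1}).$$

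Substituting and discarding nonnegative terms, we obtain

$$h(\hat u_k)-h(\hat u_{k-1})-\frac{\omega(y_k)-\omega(y_{k-1})}{\tau^2}+Q_k\le E_k+2E_{k-1}.$$

The claim follows since $Q_k\ge3E_k$. ∎

**Proposition 3.2.** *Phase I has the following properties:*

*(a) $Q_1\le\frac98\left(\dfrac{d_x^2}{2\lambda^2}+\dfrac{\omega(y^*)}{\tau^2}\right)$;*

*(b) if $G>0$ satisfies $Q_1\le G^2$, and either $K=1$ or $\sup_Y\omega\le\tau^2G^2$, then*

$$\omega(y_K)\le\tau^2G^2,\qquad h(\hat u_K)+2E_K\le4G^2.$$

*Proof.* (a) Let $u^*=(x^*-x_0)/\lambda$. Applying (8) to $r_1$ and $0\in T_0(z^*)$ gives

$$\langle\nabla h(\hat u_1),u_1-u^*\rangle+\tau^{-2}\langle\nabla\omega(\hat y_1),y_1-y^*\rangle\le\varepsilon_1/\lambda.$$

By (9), this implies $Q_1-E_1\le h(u^*)+\omega(y^*)/\tau^2$. Now use $E_1\le Q_1/9$.

(b) The first inequality is immediate in both cases. By (10), $\Phi_1\le2Q_1+4E_1\le3G^2$. Lemma 3.1 then gives $h(\hat u_K)+2E_K\le\Phi_1+\omega(y_K)/\tau^2\le4G^2$. ∎

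### 3.2 Passing to an exact inclusion

For $\alpha,\beta>0$, define the norm $|r|_{\alpha,\beta}:=(\alpha\|r^x\|_*^2+\beta\|r^y\|_*^2)^{1/2}$.

**[Phase II]** Input: $\alpha,\beta>0$ and $\bar r_0\in T_{\bar\varepsilon_0}(\bar z_0)$.

0) Let $J\ge0$ be the least integer with $2^J\ge\max\{\alpha L_f,\sqrt{\alpha\beta}\,\|A\|\}$, and define, as the points $\bar z_j$ become available,

$$W^j(x,y):=2^j\left[h(x-\bar x_j)/\alpha+h(y-\bar y_j)/\beta\right];$$

1) for $j=0,\dots,J-1$, solve (P) with $(W,z^0,t)=(W^j,\bar z_j,\bar r_j)$, and denote the resulting $(z,r,\varepsilon)$ by $(\bar z_{j+1},\bar r_{j+1},\bar\varepsilon_{j+1})$;

2) output

$$z^+=\operatorname*{argmin}_z\ \langle F(\bar z_J)-\bar r_J,z\rangle+g(z)+W^J(z),\qquad r^+=\bar r_J-\nabla W^J(z^+)+F(z^+)-F(\bar z_J).$$

**end**

**Lemma 3.3.** *The output satisfies $r^+\in T_0(z^+)$ and $|r^+-\bar r_0|_{\alpha,\beta}\le3\sqrt{2\bar\varepsilon_0}$.*

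*Proof.* Fix $j<J$. Let $\hat z$ be the auxiliary point of the corresponding subproblem, and let $E$ be the left-hand side of the inequality in (11). Then $9E\le W^j(\bar z_{j+1})$. By (8),

$$\langle\nabla W^j(\hat z),\bar z_{j+1}-\bar z_j\rangle\le\bar\varepsilon_{j+1}+\bar\varepsilon_j.$$

Relations (9) and (10) turn this into $W^j(\bar z_{j+1})+W^j(\hat z)\le E+\bar\varepsilon_j$. Hence $8E+W^j(\hat z)\le\bar\varepsilon_j$. It follows that $\bar\varepsilon_{j+1}\le\bar\varepsilon_j/8$ and

$$|\bar r_{j+1}-\bar r_j|_{\alpha,\beta}^2=2^{j+1}W^j(\hat z)\le4^{-j}\cdot2\bar\varepsilon_0. \tag{12}$$

In step 2, write $(z,r,\varepsilon)$ for $(\bar z_J,\bar r_J,\bar\varepsilon_J)$, and let $P^2:=2W^J(z^+)=\langle\nabla W^J(z^+),z^+-z\rangle$. The optimality condition is $r-F(z)-\nabla W^J(z^+)\in\partial g(z^+)$, so $r^+\in T_0(z^+)$. Using (2), the bound $2^{-J}\alpha L_f\le1$ and this optimality condition, in that order, we get

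$$\begin{aligned}\langle r,z^+-z\rangle-\varepsilon&\le\Psi(x^+,y)-\Psi(x,y^+)\\&\le\langle F(z),z^+-z\rangle+g(z^+)-g(z)+P^2/2\le\langle r,z^+-z\rangle-P^2/2.\end{aligned}$$

Thus $P^2\le2\varepsilon\le8^{-J}\cdot2\bar\varepsilon_0$.

The vector $r^+-r$ is the sum of three parts, coming from $\nabla W^J$, $\nabla f$ and $A$. By the choice of $J$, each has $|\cdot|_{\alpha,\beta}$-norm at most $2^{J/2}P$. So $|r^+-r|_{\alpha,\beta}\le3\cdot2^{-J}\sqrt{2\bar\varepsilon_0}$. The result follows from (12) and $\sum_{j<J}2^{-j}+3\cdot2^{-J}\le3$. ∎

A *primal trial* $(\lambda,\tau,K)$ consists of Phase I with $\omega=h(\cdot-y_0)$, followed by Phase II with input $(\alpha_K,\beta_K)$ and $r_K\in T_{\varepsilon_K}(z_K)$.

**Theorem 3.4.** *Under the hypothesis of Proposition 3.2(b), a primal trial outputs $r\in T_0(z)$ with*

$$\|r^x\|_*\le10G,\qquad\|r^y\|_*\le10G\cdot2^{1-K}\lambda/\tau.$$

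*Proof.* By (10), $\omega(\hat y_K)/\tau^2\le2G^2+2E_K$. Therefore

$$|r_K|^2_{\alpha_K,\beta_K}=2\alpha_K\left[h(\hat u_K)+\omega(\hat y_K)/\tau^2\right]\le12\alpha_KG^2,\qquad\varepsilon_K\le2\alpha_KG^2.$$

Lemma 3.3 gives $|r|_{\alpha_K,\beta_K}\le(\sqrt{12}+6)G\sqrt{\alpha_K}\le10G\sqrt{\alpha_K}$. Finally, $\sqrt{\alpha_K/\beta_K}=\alpha_K/\tau$. ∎

The analysis of Phase I uses only (8), and Phase II is valid for all $\alpha,\beta>0$. We may therefore exchange the roles of $x$ and $y$. In the resulting *dual trial*, $y$ takes proximal steps of size $\beta_k=2^{1-k}\lambda$, and $x$ is regularized by $h(\cdot-x_0)/\alpha_k$ with $\alpha_k=\tau^2/\beta_k$. Proposition 3.2 and Theorem 3.4 hold for it with $x$ and $y$ exchanged.

## 4 Solving the HPE error condition

This section shows that Algorithm 1, applied to a smoothed primal function, solves (P).

**Proposition 4.1.** *Let $W_1=h(\cdot-c)/\alpha$, and let $W_2$ be $h(\cdot-c')/\beta$ or $\omega/\beta$. If $W$ is differentiable at $z^0$, then (P) can be solved in*

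$$\mathcal O\left(1+\sqrt{\alpha L}+\sqrt{\alpha\beta}\,M\right) \tag{13}$$

*inner iterations. When $W_2=\omega/\beta$, the resolvent of $g_2$ is taken with respect to $\omega$.*

*Proof.* Write $V(x,y)=V_1(x)+V_2(y):=V_W((x,y);z^0)$. Subtracting the linear function $\langle t-\nabla W(z^0),\cdot\rangle$ from $g$ translates every set $T_\varepsilon(z)$ by $\nabla W(z^0)-t$. So we may assume that $t=\nabla W(z^0)$, in which case the required residual is $r=-\nabla V(\hat z)$.

Define

$$\psi(x):=f(x)+\max_y\left\{\langle Ax,y\rangle-g_2(y)-\tfrac89V_2(y)\right\},\qquad\chi:=g_1+\tfrac89V_1,$$

and let $y(x)$ be the maximizer. The conjugate of a closed $\mu$-strongly convex function has a $(1/\mu)$-Lipschitz gradient. Hence $\nabla\psi=\nabla f+A^*y(\cdot)$ is Lipschitz on $\Omega$ with constant $L_\psi=L_f+\frac98\kappa_Y\beta\|A\|^2$.

Run Algorithm 1 with $a_1=\kappa_X\alpha$ until $\Gamma_k\ge9$. This takes at most $\lceil6\sqrt{a_1L_\psi}\rceil$ iterations, which is of the order (13). Set

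$$\tilde x=\tilde x_k,\qquad\tilde y=\sum_{i=1}^k\frac{\gamma_i}{\Gamma_k}y(s_i),\qquad\bar f=\sum_{i=1}^k\frac{\gamma_i}{\Gamma_k}l_f(\cdot;s_i),\qquad\tilde z=(\tilde x,\tilde y).$$

For $(x,y)\in X\times Y$, the convexity of $g_2+\frac89V_2$ and the definition of $\psi$ give

$$\sum_{i=1}^k\frac{\gamma_i}{\Gamma_k}l_\psi(x;s_i)\le\bar f(x)+\langle Ax,\tilde y\rangle-g_2(\tilde y)-\tfrac89V_2(\tilde y),$$

$$(\psi+\chi)(\tilde x)\ge\Psi(\tilde x,y)-V_2(y)+\tfrac89V_1(\tilde x).$$

Consider the convex function

$$\Delta(x,y):=\bar f(x)+\langle Ax,\tilde y\rangle+g_1(x)-g_2(\tilde y)-\Psi(\tilde x,y)$$

with domain $X\times Y$. Proposition 2.1 and the last two inequalities show that

$$\Delta+V\ge\tfrac89V(\tilde z)\quad\text{on }X\times Y. \tag{14}$$

Let $\hat z$ minimize $\Delta+V$, which takes two resolvent evaluations. Then $r:=-\nabla V(\hat z)\in\partial\Delta(\hat z)$. Put $\varepsilon:=-\Delta(\hat z)-\langle r,\tilde z-\hat z\rangle$. Since $\bar f\le f$ on $X$,

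$$\Psi(x',\tilde y)-\Psi(\tilde x,y')\ge\Delta(z')\ge\langle r,z'-\tilde z\rangle-\varepsilon\qquad\forall z'\in X\times Y.$$

Thus $r\in T_\varepsilon(\tilde z)$, and taking $z'=\tilde z$ shows that $\varepsilon\ge0$. By (14),

$$V_W(\tilde z;\hat z)+\varepsilon=V(\tilde z)-V(\hat z)-\Delta(\hat z)\le\tfrac19V(\tilde z).$$

Hence $(\tilde z,\hat z)$ solves (P). ∎

The number $J$ in Phase II is logarithmic in the quantity (13), and the stepsizes decrease geometrically. So all of Phase II also costs (13). Summing over Phase I, a trial of either kind costs

$$\mathcal O\left(\sqrt{\bar\alpha L}+K(1+\tau M)\right) \tag{15}$$

inner iterations, where $\bar\alpha$ is the largest stepsize for $x$. It equals $\lambda$ in a primal trial and $2^{K-1}\tau^2/\lambda$ in a dual trial.

## 5 Accelerated two-phase HPE method for problem (1)

This section chooses the parameters of the trials without knowledge of distances or radii, and proves (6).

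A primal trial *passes* if $Q_1\le(\rho_x/10)^2$, and a dual trial passes if its own $Q_1$ is at most $(\rho_y/10)^2$. This can be checked after the first subproblem. A trial *succeeds* if its output satisfies (4).

**Lemma 5.1.** *Consider a primal trial with $\lambda\le2^{K-1}\tau\rho_y/\rho_x$. Then:*

*(a) it passes if $\lambda\ge12d_x/\rho_x$ and $\tau\ge12d_y/\rho_x$;*

*(b) it succeeds if it passes and either $K=1$ or $\tau\ge12D_Y/\rho_x$.*

*The same holds for dual trials with the roles of $x$ and $y$ exchanged.*

*Proof.* In (a), Proposition 3.2(a) gives $Q_1\le\frac98\rho_x^2/144\le\rho_x^2/100$. For (b), apply Theorem 3.4 with $G=\rho_x/10$, noting that $\sup_Y\omega\le D_Y^2/2$. ∎

**[Acc-2P-HPE]** Input: $(x_0,y_0)$, $\rho_x,\rho_y>0$, and the constants $L_f,\|A\|,\kappa_X,\kappa_Y$.

0) Set $B=1$;

1) with $\tau_K:=B/(KM)$ for $K=1,4,16,\dots,B$, form two lists ordered by increasing $K$:

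- the primal trials $(\lambda_K,\tau_K,K)$ with $\lambda_K=\min\{B^2/L,\ 2^{K-1}\tau_K\rho_y/\rho_x\}$, ending this list at the first $K$, if any, for which $\lambda_K=B^2/L$ (here $B^2/0=\infty$);
- the dual trials $(2^{K-1}\tau_K\rho_x/\rho_y,\ \tau_K,\ K)$ for those $K$ with $L\tau_K\rho_y/\rho_x\le B^2$;

2) in each list, solve the first subproblem of each trial in turn until one passes, and complete that trial only;

3) if a completed trial succeeds, stop with its output; otherwise replace $B$ by $4B$ and return to step 1.

**end**

**Theorem 5.2.** *Assume A.1–A.4, and let $D_X,D_Y\in(0,\infty]$ satisfy (5). Then Acc-2P-HPE finds $(z,r)$ satisfying (4) in $\mathcal O(\mathcal N)$ inner iterations, where $\mathcal N$ is given by (6) and the hidden constant is absolute.*

*Proof.* We first show that the round with budget $B$ costs $\mathcal O(B)$. Every listed trial has $\bar\alpha L\le B^2$ and $K(1+\tau_KM)\le2B$. By (15), the at most two completed trials cost $\mathcal O(B)$.

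The first subproblem of a trial costs $\mathcal O(1+\sqrt{\bar\alpha L}+B/K)$. In the primal list, $\bar\alpha=\lambda_K$ at least doubles from one entry to the next, except possibly at the last entry. In the dual list, $\bar\alpha=\tau_K\rho_y/\rho_x$ decreases geometrically. So the tests also cost $\mathcal O(B)$ in total. It remains to bound the budget at which some trial succeeds.

*The primal list.* Let $\bar\tau=12D_Y/\rho_x$ and $a=12d_x/\rho_y$, and suppose that $B^2\ge12Ld_x/\rho_x$.

If $a\le\bar\tau$, suppose also that $B\ge M\max\{a,12d_y/\rho_x\}$. By Lemma 5.1, the trial with $K=1$ passes and succeeds. In this case $a\le\varphi(a,\bar\tau)/\log2$.

If $a>\bar\tau$, let $K^*$ be the least power of 4 with $K^*\ge1+\log_2(a/\bar\tau)$, and suppose that $B\ge K^*\bar\tau M$. Then $K^*\le B$ by (5), and $\tau_K\ge\bar\tau\ge12d_y/\rho_x$ for all $K\le K^*$. Either the list ends at some $K\le K^*$ with $\lambda_K=B^2/L$, or it contains $K^*$ and $\lambda_{K^*}\ge a\rho_y/\rho_x$. In both cases, some listed trial with $K\le K^*$ has $\lambda_K\ge12d_x/\rho_x$, and so passes. The first trial that passes thus has $\tau_K\ge\bar\tau$, and it succeeds by Lemma 5.1(b). In this case $K^*\bar\tau=\mathcal O(\varphi(a,\bar\tau))$.

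Hence the method stops once $B$ exceeds an absolute multiple of

$$\mathcal N_1:=1+\sqrt{\frac{Ld_x}{\rho_x}}+M\varphi\Big(\frac{d_x}{\rho_y},\frac{D_Y}{\rho_x}\Big)+\frac{Md_y}{\rho_x}.$$

*The dual list.* Assume that $D_X<\infty$, and now let $\bar\tau=12D_X/\rho_y$ and $b=12d_y/\rho_x$. Suppose that

$$B^2\ge48LD_X/\rho_x,\qquad B\ge4\bar\tau M\left(1+\log_2\max\{1,b/\bar\tau\}\right).$$

Let $K^*$ be the largest power of 4 not exceeding $B/(\bar\tau M)$. Then $K^*\le B$ by (5), $\bar\tau\le\tau_{K^*}<4\bar\tau$, and $2^{K^*-1}\bar\tau\ge b$. Therefore $K^*$ is in the list, and its trial has $\lambda\ge12d_y/\rho_y$ and $\tau\ge12d_x/\rho_y$. So it passes. As before, the first trial that passes has $\tau_K\ge\bar\tau$ and succeeds. Hence the method also stops once $B$ exceeds an absolute multiple of

$$\mathcal N_2:=1+\sqrt{\frac{LD_X}{\rho_x}}+\frac{MD_X}{\rho_y}\log\Big(2+\frac{d_y\rho_y}{D_X\rho_x}\Big).$$

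The budgets grow geometrically, so the total cost is $\mathcal O(\min\{\mathcal N_1,\mathcal N_2\})$. If $d_y/\rho_x\le D_X/\rho_y$, then $\varphi(d_y/\rho_x,D_X/\rho_y)\ge(\log2)\,d_y/\rho_x$, and so $\mathcal N_1=\mathcal O(\mathcal N)$. Otherwise, $\mathcal N_2$ is at most a constant times one plus the second argument of the minimum in (6). In either case, $\min\{\mathcal N_1,\mathcal N_2\}=\mathcal O(\mathcal N)$. ∎

Two remarks are in order. First, (3) is at least $\max\{1,\|A\|d_0/\rho,\sqrt{L_fd_0/\rho}\}$ for every $\lambda$ and $\varepsilon$, which justifies the comparison made in the introduction. Second, (7) follows from (6) because $d_y\le D_Y$.

### 5.1 General distance-generating functions on a bounded domain

Phase I does not require $\omega$ to be a squared norm. With a general $\omega$, the dual residual can be absorbed into $\varepsilon$, which then enters only through a logarithm.

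**Theorem 5.3.** *Assume A.1, A.2, A.4, and A.3 for $\mathcal X$ only. Let $\omega$ satisfy B.1 and B.2, and let $\Theta\in(0,\infty)$ be a known upper bound on $\sup_Y\omega$. For any $\rho,\varepsilon>0$, one can find $z$ and $r^x$ with $(r^x,0)\in T_\varepsilon(z)$ and $\|r^x\|_*\le\rho$ in*

$$\mathcal O\left(\sqrt{\frac{Ld_x}\rho}+\Big(1+\frac{M\sqrt\Theta}\rho\Big)\log\Big(2+\frac{\rho d_x}\varepsilon\Big)\right)$$

*inner iterations, with the resolvent of $g_2$ taken with respect to $\omega$.*

*Proof.* Let $G=\rho/3$ and $\tau=2\sqrt\Theta/G$. For $K=1,2,4,\dots$, set $B=K(1+\tau M)$ and run Phase I with $\lambda=\min\{B^2/L,\ 2^{K-1}\varepsilon/\rho^2\}$. Stop after the first run in which $Q_1\le G^2$.

Each run costs $\mathcal O(B)$. By Proposition 3.2(a), the stopping test holds once $\lambda\ge d_x/G$. This gives the stated count.

In the last run, Proposition 3.2(b) yields $\|r_K^x\|_*=\|\hat u_K\|\le\sqrt8\,G\le\rho$ and $E_K\le2G^2$. By (9), every $y'\in Y$ satisfies

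$$\langle\nabla\omega(\hat y_K),y'-y_K\rangle\le\Theta+V_\omega(y_K;\hat y_K).$$

Substituting this into (2) shows that $(r_K^x,0)\in T_{\varepsilon'}(z_K)$, where $\varepsilon'=\alpha_K(E_K+\Theta/\tau^2)\le\alpha_K\rho^2\le\varepsilon$. ∎

For example, let $g_2$ be a linear function plus the indicator of the unit simplex of $\Re^m$, $m\ge2$. Take the $\ell_1$ norm on $\mathcal Y$, and let $\omega$ be the relative entropy with respect to the uniform vector. Then $\kappa_Y=1$, $\Theta=\log m$, and $\|A\|$ may be taken as the largest dual norm of a row of $A$. The use of the entropy was proposed as future work in [12] and taken up in [13]. In Theorem 5.3 it comes with a logarithmic dependence on $1/\varepsilon$.

## 6 Lower complexity bounds

This section shows that (6) cannot be improved. The norms are Euclidean until Corollary 6.3, and $\mathbb B(R)$ is the ball of radius $R\le\infty$ centered at the origin.

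Fix positive parameters $L,M,\rho_x,\rho_y$, $d_x\le D_X$ and $d_y\le D_Y$, where only $D_X$ and $D_Y$ may be infinite. Let $\mathcal C$ consist of the instances of (1), in all dimensions, such that:

- $z_0=0$, $L_f\le L$ and $\|A\|\le M$;
- $X\subseteq\mathbb B(D_X)$ and $Y\subseteq\mathbb B(D_Y)$;
- some saddle-point lies in $\mathbb B(d_x)\times\mathbb B(d_y)$.

A *deterministic first-order method* knows the parameters and the functions $g_1,g_2$, so resolvents are free. It learns about $f$ and $A$ through queries, each of which returns $(f(x),\nabla f(x))$, $Ax$ or $A^*y$ at a point of its choice.

The following lemma is a version of the construction in [17, 19].

**Lemma 6.1.** *Let $\mu,d>0$, $\eta\in(0,1/2]$, $m\ge0$ and $n\ge2m+3$. There are a vector $b\in\Re^n$ and a rule for answering $m$ queries of the form $Cp_i$ or $C^*p_i$ with the following property. For any vector $p_{m+1}$ announced afterwards, some matrix $C$ consistent with the answers satisfies:*

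*(a) $\|C\|\le\mu$, and $b=Cs^*$ for some $s^*\in\mathbb B(d)$;*

*(b) $\|C^*w\|\ge(\mu\eta/2)\|w\|$ for all $w$ in the range of $C$;*

*(c) $\|Cp_{m+1}-\xi b\|\ge\xi(\mu d\eta/2)(1-\eta)^{m+1}$ for all $\xi\ge0$.*

*Proof.* Let $q=1-\eta$, $\ell=m+2$ and $\gamma=d\sqrt{1-q^2}$. Fix unit vectors $u_1,v_1$, and set $b=(\mu\gamma/2)v_1$.

Once $p_i$ is announced, choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i,p_1,\dots,p_i$. Likewise, choose a unit vector $v_{i+1}$ orthogonal to $v_1,\dots,v_i,p_1,\dots,p_i$. With $v_{\ell+1}=0$, define

$$C=\frac\mu2\sum_{j=1}^\ell(v_j-qv_{j+1})u_j^\top.$$

The products $Cp_i$ and $C^*p_i$ involve only vectors of index at most $i+1$, so each query can be answered when it is made.

In the chosen bases, $C$ is $(\mu/2)(I-qS)$, where $S$ is the shift matrix. This gives (b), and it gives (a) with $s^*=\gamma\sum_jq^{j-1}u_j$.

Finally, $\nu=\sum_jq^{\ell-j}v_j$ satisfies $C^*\nu=(\mu/2)u_\ell$, which is orthogonal to $p_{m+1}$. Hence $|\langle\nu,Cp_{m+1}-\xi b\rangle|=\xi(\mu\gamma/2)q^{m+1}$. Statement (c) follows from $\|\nu\|\le(1-q^2)^{-1/2}$ and $1-q^2\ge\eta$. ∎

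We also need one fact about balls. If $\|s^*\|\le R/2$ and $v$ is normal to $\mathbb B(R)$ at $s$, then

$$\langle\zeta,s-s^*\rangle\ge0\quad\Longrightarrow\quad\|\zeta\|\le4\|\zeta+v\|. \tag{16}$$

This is clear if $v=0$. Otherwise, $R\|v\|/2\le\langle v,s-s^*\rangle\le\langle\zeta+v,s-s^*\rangle\le(3R/2)\|\zeta+v\|$, and so $\|v\|\le3\|\zeta+v\|$.

**Theorem 6.2.** *Assume that $MD_Y\ge96\rho_x$ and $MD_X\ge96\rho_y$. If a deterministic first-order method achieves (4) on every instance of $\mathcal C$ with at most $N$ queries, then $N+1\ge\mathcal N/480$.*

*Proof.* It suffices to show that $96(N+1)$ is at least each of

$$M\varphi\Big(\frac{d_x}{\rho_y},\frac{D_Y}{\rho_x}\Big),\quad M\varphi\Big(\frac{d_y}{\rho_x},\frac{D_X}{\rho_y}\Big),\quad\sqrt{\frac{Ld_x}{\rho_x}},\quad\min\left\{\frac{Md_y}{\rho_x},\sqrt{\frac{LD_X}{\rho_x}}\right\},$$

since $\mathcal N$ is at most one plus their sum. Below, $(x,y)$ and $r$ denote the output of the method, and unused queries are padded with zero vectors.

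*First term.* Let $n_1=MD_Y/\rho_x\ge96$ and $n_2=Md_x/\rho_y$. The term equals $\varphi(n_2,n_1)\le n_2$, so we may assume that $n_2\ge96$. Apply Lemma 6.1 with

$$\mu=M,\qquad d=d_x/2,\qquad m=N,\qquad\eta=24/n_1+24/n_2,\qquad p_{m+1}=x.$$

Take $\Psi(x,y)=\langle Cx-b,y\rangle$ on $\mathbb B(D_X)\times\mathbb B(D_Y)$, with $f=0$ and $b$ included in $g_2$. The pair $(s^*,0)$ is a saddle-point. With $w=Cx-b$, the vector $r^x-C^*y$ is normal to $X$ at $x$, and $w+r^y$ is normal to $Y$ at $y$.

Suppose that $\|w\|>2\rho_y$. Then $D_Y<\infty$ and $y=D_Y(w+r^y)/\|w+r^y\|$, so $\langle y,w\rangle\ge D_Y\|w\|/3$. The projection of $y$ onto the range of $C$ therefore has norm at least $D_Y/3$. Lemma 6.1(b) gives $\|C^*y\|\ge M\eta D_Y/6>4\rho_x$. This contradicts (16), because $\langle C^*y,x-s^*\rangle=\langle y,w\rangle\ge0$.

Hence $\|w\|\le2\rho_y$. With $\theta=n_2/n_1$, Lemma 6.1(c) now gives $(1-\eta)^{-(N+1)}\ge n_2\eta/8=3(1+\theta)$. Since $-\log(1-\eta)\le2\eta$,

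$$N+1\ge\frac{n_2\log(3+3\theta)}{48(1+\theta)}\ge\frac{\varphi(n_2,n_1)}{96}.$$

The last inequality follows by treating $\theta\le1$ and $\theta>1$ separately.

*Second term.* Exchange the roles of $x$ and $y$, using $\Psi(x,y)=-\langle Cy-b,x\rangle$.

*Third term.* From now on, let $m=2N$ and $\eta=1/(4N+4)$, so that $(1-\eta)^{m+1}\ge1/2$. Apply Lemma 6.1 with $\mu=\sqrt L$, $d=d_x/2$ and $p_{m+1}=x$. Take $f(x)=\|Cx-b\|^2/2$ and $A=0$, with $g_1,g_2$ the indicators of $\mathbb B(D_X),\mathbb B(D_Y)$. A query to $f$ requires two products with $C$ or $C^*$. With $w=Cx-b$, relation (16) and Lemma 6.1(b, c) give

$$4\rho_x\ge\|C^*w\|\ge Ld_x\eta^2/16.$$

Hence $32(N+1)\ge\sqrt{Ld_x/\rho_x}$.

*Fourth term.* If $D_X=\infty$, this term coincides with the second, so let $R=D_X/3<\infty$. Use two independent copies of Lemma 6.1:

- $(C,b)$, with $\mu=\sqrt{L/2}$ and $d=1$;
- $(C',b')$, with $\mu=M$ and $d=d_y$.

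Write $x=(s,\xi,t)\in\Re^n\times\Re\times\Re^n$, and define

$$f(x)=\tfrac12\|Ct-\xi b\|^2-\langle b',s\rangle,\qquad A^*y=(C'y,0,0),\qquad X=\{\|s\|\le\xi\le R,\ \|t\|\le2R\}.$$

Let $g_1$ and $g_2$ be the indicators of $X$ and $\mathbb B(D_Y)$. Then $L_f\le\|C\|^2+\|b\|^2\le L$ and $X\subseteq\mathbb B(D_X)$. Moreover, $(0,y^*)$ is a saddle-point whenever $C'y^*=b'$ and $\|y^*\|\le d_y$. So the instance belongs to $\mathcal C$. The vectors finally announced to the two copies are the output components $t$ and $y$.

Let $w=Ct-\xi b=C(t-\xi s^*)$. Since $\|\xi s^*\|\le R$, relation (16), applied to the $t$-component of $r^x$, gives $\|C^*w\|\le4\rho_x$. Consequently, $|\langle b,w\rangle|=|\langle s^*,C^*w\rangle|\le4\rho_x$.

If $\xi=R$, Lemma 6.1(b, c) gives $4\rho_x\ge LR\eta^2/16$. Hence $56(N+1)\ge\sqrt{LD_X/\rho_x}$.

If $\xi<R$, the first two components of $r^x$ are $C'y-b'+v_s$ and $-\langle b,w\rangle+v_\xi$. Here $(v_s,v_\xi)$ is normal to the cone $\{\|s\|\le\xi\}$, so $\|v_s\|\le|v_\xi|\le5\rho_x$. By Lemma 6.1(c),

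$$6\rho_x\ge\|C'y-b'\|\ge Md_y\eta/4,$$

which gives $96(N+1)\ge Md_y/\rho_x$. ∎

In the last instance, the initial point $x_0$ is already optimal. A method must nevertheless either find the multiplier or travel across $X$. This explains the minimum in (6).

**Corollary 6.3.** *Let $\mathcal X$ and $\mathcal Y$ range over finite-dimensional $\ell_p$ and $\ell_{p'}$ spaces, where $p,p'\in(1,2]$. Set $\kappa_X=1/(p-1)$ and $\kappa_Y=1/(p'-1)$, and define the problem class as above with bounds $L_f$ and $\|A\|$. If*

$$\|A\|\min\{D_Y/\rho_x,\ D_X/\rho_y\}\ge96\sqrt{\kappa_X\kappa_Y},$$

*then every deterministic first-order method that achieves (4) on this class with at most $N$ queries has $N+1\ge\mathcal N/(480\kappa_X\kappa_Y)$.*

*Proof.* Identify $\ell_p^{2^n}$ isometrically with $L_p(\{\pm1\}^n)$ under the uniform measure, and let $e_i$ be the coordinate functions. Define $Ua=\sum_ia_ie_i$ and $(\Pi\xi)_i=\mathbb E[\xi e_i]$. Then $\Pi U=I$ and $\|Ua\|_p\le\|a\|_2$. Khintchine's inequality states that $\|Ua\|_q\le\sqrt{q-1}\,\|a\|_2$ for $q\ge2$. By duality, $\|\Pi\xi\|_2\le\sqrt{\kappa_X}\,\|\xi\|_p$. Define the same maps for $\mathcal Y$.

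Take a Euclidean instance with constants $L_f/\kappa_X$ and $\|A\|/\sqrt{\kappa_X\kappa_Y}$. Replace $f$ by $f\circ\Pi$ and $A$ by $\Pi^*A\Pi$. Replace each $g_i$ by the function that equals $g_i(a)$ at $Ua$ and is infinite off the range of $U$.

The new instance has constants at most $L_f$ and $\|A\|$, and its distances and radii are no larger. Each query to it is simulated by one Euclidean query. By (2), a residual $r$ at $(Ux,Uy)$ yields the Euclidean residual $(U^*r^x,U^*r^y)$ at $(x,y)$, whose components have no larger norms. Theorem 6.2 therefore applies. Passing from the Euclidean constants to $L$ and $M$ multiplies (6) by at most $\kappa_X\kappa_Y$. ∎

### 6.1 Concluding remarks

Theorems 5.2 and 6.2 determine the Euclidean complexity of (4) up to an absolute constant, under the stated restriction on the tolerances. The lower bound also covers the criterion of [12] when $\varepsilon$ is small. Indeed, Lemma 3.3 with $\alpha=\beta=1/(L+M)$ turns $r\in T_\varepsilon(z)$ into an exact residual with $\mathcal O(1)$ queries, changing it by at most $3\sqrt{2\varepsilon(L+M)}$.

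We have not proved lower bounds for randomized methods or for the entropy setting, and the sharp dependence on $\kappa_X$ and $\kappa_Y$ remains open. The constants have not been optimized, and the method has not been tested numerically.

## A Proof of Proposition 2.1

Let $\Lambda_k$ be the optimal value of the problem defining $w_k$, with $\Lambda_0=\min_\Omega V_1\ge0$. We show by induction that $\Lambda_k\ge\Gamma_k(\psi+\chi)(\tilde x_k)$, where the right-hand side is read as zero for $k=0$. By strong convexity,

$$\Lambda_k\ge\Lambda_{k-1}+\frac{\|w_k-w_{k-1}\|^2}{2a_1}+\gamma_k[l_\psi(w_k;s_k)+\chi(w_k)].$$

Now use the induction hypothesis, the inequality $\psi\ge l_\psi(\cdot;s_k)$, the convexity of $\chi$, and the identity $\gamma_k(w_k-w_{k-1})=\Gamma_k(\tilde x_k-s_k)$. They give

$$\Lambda_k\ge\Gamma_k\Big[l_\psi(\tilde x_k;s_k)+\chi(\tilde x_k)+\frac{L_\psi}2\|\tilde x_k-s_k\|^2\Big]\ge\Gamma_k(\psi+\chi)(\tilde x_k).$$

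This proves the second assertion. The first follows from

$$\sqrt{\Gamma_k}-\sqrt{\Gamma_{k-1}}\ge\frac{\gamma_k}{2\sqrt{\Gamma_k}}=\frac1{2\sqrt{a_1L_\psi}}.\qquad∎$$
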